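# Exact worst-case convergence factors for the EN method, and a bound for its restarted version

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case convergence factor of the Eirola–Nevanlinna (EN) method is studied over all error matrices whose field of values lies in a given convex set. It is bounded by an extremal problem for incomplete polynomials and determined exactly under a condition on harmonic measure. For Hermitian positive definite problems with condition number $\kappa$, closed forms are obtained for the standard scalings. With the scaling $1/\lambda_{\max}$ or $2/(\lambda_{\min}+\lambda_{\max})$, one EN step is worth $\sqrt3$ GMRES steps as $\kappa\to\infty$. With $1/\lambda_{\min}$, the factor is below one exactly when $\kappa<9$. For the scaling $1/\lambda_{\max}$ and $\kappa\to\infty$, restarted EN is shown to be at least $2.22$ times as fast per step as restarted GMRES with the same cycle length, and at least $3-o(1)$ times as fast for long cycles. All comparisons are between worst cases, in exact arithmetic and unrestricted dimension.

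## 1. Introduction

The method of Eirola and Nevanlinna [4] solves $Ax=b$ while it improves an approximate inverse $H_k$ by rank-one updates. A step takes two products with $A$, and a step of GMRES takes one. Meier Yang and Gallivan [11] placed the method in a family of EN-like methods and pointed out that such a method must be twice as fast per step to break even. In their experiments the full methods often came near this ratio, and the restarted ones often exceeded it. We ask what the worst-case ratio is for the EN method, and whether restarting changes it.

The available theory does not decide this. Finite termination and superlinear convergence go back to [4]. Vuik and van der Vorst [16] showed that $k$ EN steps cannot beat $2k$ GMRES steps and that the method depends on the scaling of $H_0$. By [11, Theorem 9], each step reduces the residual by $\|I-AH_0\|^2$ if this norm is below one. That bound gives $O(\kappa)$ steps per digit on positive definite problems, against $O(\sqrt\kappa)$ for GMRES. Later work includes multisecant EN-like methods [5], explicit superlinear rates for Broyden's methods [9], and sharp worst-case bounds for flexible GMRES [8]. We know of no earlier formula for the worst-case factor of the EN method.

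Three settings are treated.

- (i) *Nonsymmetric matrices.* We bound the factor from both sides in terms of the field of values. The bounds agree under a condition on harmonic measure (Theorem 5).
- (ii) *Hermitian positive definite $AH_0$.* We find the factor for a range of scalings that includes the three in [11, Fig. 1] (Theorems 6 and 7). For the scaling $1/\lambda_{\max}$ it is
$$
\mathcal R(\kappa)=\Big(\frac{v-2}{v+2}\Big)^2\,\frac{v+1}{v-1},\qquad v=\sqrt{1+3\kappa}. \tag{1}
$$
The speed-up over GMRES then tends to $\sqrt3$ as $\kappa\to\infty$.
- (iii) *Restarting.* For the same scaling and $\kappa\to\infty$, the speed-up exceeds $2$ for every cycle length (Theorem 8 and Corollary 11).

The main tool is an identity that allows the Richardson factors inside the method to be exchanged for other polynomials. Its proof lowers a degree by one in each step, in the spirit of the termination proofs for Broyden's method [6,12]. The polynomials that can be inserted are the incomplete polynomials of Lorentz [10] and Saff and Varga [14], and we use their classical potential theory [13].

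## 2. The EN method

### 2.1. A formulation with compressions

Put $E_k=I-AH_k$ and $E=E_0$. We write the method as follows.

**Algorithm 1** (*EN method*). Given $x_0$ and $H_0$, set $r_0=b-Ax_0$. For $k=0,1,\dots$:
$$
\begin{aligned}
&\xi_k=E_kr_k,\qquad \alpha_k=\|AH_k\xi_k\|,\qquad c_k=AH_k\xi_k/\alpha_k,\\
&H_{k+1}=H_k+H_k\xi_kc_k^HE_k/\alpha_k,\\
&x_{k+1}=x_k+H_{k+1}r_k,\qquad r_{k+1}=E_{k+1}r_k .
\end{aligned}
$$
If $\xi_k=0$, then $x_k+H_kr_k$ is the solution, and we set all later residuals to zero.

Throughout, $\Sigma\subset\mathbb C$ is compact and convex, has more than one point, and does not contain $1$. We assume that it contains the field of values $W(E)$.

Let $V_j=\{c_0,\dots,c_{j-1}\}^\perp$, let $P_j$ be the orthogonal projector onto $V_j$, and let $C_j=P_jE|_{V_j}$. Then $W(C_j)\subset\Sigma$. Define
$$
d_j=P_{j+1}C_jc_j,\qquad \beta_j=\|C_{j+1}d_j\|,\qquad m_j(z)=c_j^H(z-C_j)^{-1}c_j .
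$$

**Lemma 1.** *If $\xi_0,\dots,\xi_j\ne0$, then $c_0,\dots,c_j$ are well defined and orthonormal, $m_j$ has no zeros in $\mathbb C\setminus\Sigma$, and*
$$
\xi_j=C_jr_j,\qquad \alpha_jc_j=(I-C_j)\xi_j,\qquad r_{j+1}=P_{j+1}\xi_j, \tag{2}
$$
$$
(I-C_{j+1})r_{j+1}=\alpha_jm_j(1)\,d_j . \tag{3}
$$
*Moreover, $r_{j+1}=\pi(E)r_0$ for a polynomial $\pi$ with $\deg\pi\le2j+2$ and $\pi(1)=1$.*

*Proof.* Assume inductively that $E_j=P_jE$ and $r_j\in V_j$. Then $\xi_j=C_jr_j$, and $AH_j\xi_j=(I-C_j)\xi_j$ is a nonzero vector of $V_j$. Hence $E_{j+1}=(I-c_jc_j^H)E_j=P_{j+1}E$, which gives (2).

Since $c_j^H\xi_j=\alpha_jm_j(1)$, we have $r_{j+1}=\xi_j-\alpha_jm_j(1)c_j$. Applying $P_{j+1}(I-C_j)$ gives (3). For $z\notin\Sigma$ and $y=(z-C_j)^{-1}c_j$, we have $\overline{m_j(z)}=y^H(z-C_j)y\neq0$.

Finally, modulo $c_0,\dots,c_{j-1}$ we have $\xi_j\equiv Er_j$ and $\alpha_jc_j\equiv(I-E)\xi_j$. By induction, $c_j$ is a polynomial in $E$ applied to $r_0$, of degree at most $2j+2$ and vanishing at $1$. The last claim follows. ∎

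### 2.2. Worst-case factors

Let $\Phi_k(\Sigma)$ be the supremum of $\|r_k\|/\|r_0\|$ over all $r_0\ne0$ and all complex matrices $E$, of any order, with $W(E)\subset\Sigma$. By (2), the steps after the $k$th are EN steps for $C_k$. Thus $\Phi_{k+l}\le\Phi_k\Phi_l$, and
$$
\rho_{\rm EN}(\Sigma):=\lim_{k\to\infty}\Phi_k^{1/k}=\inf_k\Phi_k^{1/k}.
$$
Lemma 1 also holds for bounded operators on a Hilbert space. The first $k$ steps do not change if $E$ is compressed to $\operatorname{span}\{r_0,\dots,E^{2k}r_0\}$. Operators may therefore be used in lower bounds for $\Phi_k$. Since $\alpha_k\le\|I-E\|\,\|E\|\,\|r_k\|$, it suffices to bound $\alpha_k$ from below.

### 2.3. Scaling

Although the residuals depend on the scale of $E$, the spaces $V_j$ do not, once $c_0$ is fixed. Given an operator $X$ and a unit vector $c_0$, form $C_j,d_j,\beta_j,m_j$ from $X$ by means of the recursion $c_{j+1}=C_{j+1}d_j/\beta_j$.

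**Lemma 2.** *Let $z\ne0$ lie outside the closure of $W(X)$. Run the method with $E=X/z$ and with $(I-E)Er_0=c_0$. Until it terminates, and including the terminating step,*
$$
\alpha_k=|\psi_k(z)|,\qquad \psi_k(z)=\prod_{j<k}\frac{\beta_jm_j(z)}{z}.
$$

*Proof.* For the quantities belonging to $E$, (2) and (3) give $\alpha_{j+1}c_{j+1}=\alpha_jm_j(1)C_{j+1}d_j$. So the vectors $c_j$ for $E$ and $X$ agree up to unimodular factors. Passing from $X$ to $X/z$ replaces $\beta_j$ by $\beta_j/|z|^2$ and $m_j(1)$ by $zm_j(z)$. ∎

## 3. Relationship to incomplete polynomials

By (2), $r_k=P_kC_{k-1}P_{k-1}\cdots P_1C_0r_0$. The factors $C_j$ in this product can be replaced without changing the result.

Call nonzero polynomials $\tau_1,\dots,\tau_k$ *admissible* if, for every $l\le k$,
$$
\phi_l:=\tau_1\cdots\tau_l=z^ls_l,\qquad s_l\text{ a polynomial with }\deg s_l\le l .
$$

**Theorem 3.** *Let $\xi_0,\dots,\xi_{k-1}\neq0$, and let $\tau_1,\dots,\tau_k$ be admissible with $\tau_l(1)=1$. Let $y$ satisfy $s_k(E)y=p(E)r_0$ for some $p$ with $\deg p\le k$ and $p(1)=1$. (One choice is $y=r_0$.) Then*
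$$
r_k=P_k\tau_1(C_{k-1})\,P_{k-1}\tau_2(C_{k-2})\cdots P_1\tau_k(C_0)\,y. \tag{4}
$$

*Proof.* Put $y_0=y$, $y_{j+1}=P_{j+1}\tau_{k-j}(C_j)y_j$, $s_0=1$, and
$$
\mathcal K_l^j=\operatorname{span}\{C_j^i(I-C_j)r_j:0\le i<l\}.
$$
We show that
$$
s_{k-j}(C_j)y_j\in r_j+\mathcal K^j_{k-j}. \tag{5}
$$
For $j=0$ this is the hypothesis, and for $j=k$ it is (4).

For $v\in V_j$ we have $P_{j+1}C_jv-C_{j+1}P_{j+1}v=(c_j^Hv)d_j$. By (3), $d_j\in\mathcal K_1^{j+1}$. Induction on the degree gives, for every polynomial $u$,
$$
P_{j+1}u(C_j)v-u(C_{j+1})P_{j+1}v\in\mathcal K^{j+1}_{\deg u}. \tag{6}
$$
Assume (5), and put $l=k-j\geq1$ and $v=\tau_l(C_j)y_j$. Since $s_{l-1}\tau_l=zs_l$, we obtain from (2) that
$$
s_{l-1}(C_j)v=C_js_l(C_j)y_j=\xi_j+u(C_j)c_j,\qquad \deg u\le l-1.
$$
Apply $P_{j+1}$ and use (6) on both sides. Modulo $\mathcal K^{j+1}_{l-1}$, the left side becomes $s_{l-1}(C_{j+1})y_{j+1}$. The right side becomes $r_{j+1}$, because $P_{j+1}c_j=0$. This is (5) for $j+1$. ∎

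The useful feature of (4) is that most $\tau_l$ may equal $1$, while the others have high degree. Define
$$
\Lambda_N(\Sigma)=\min\Big\{\max_\Sigma|T| : T=z^Np,\ \deg p\le N,\ T(1)=1\Big\}.
$$
These numbers are submultiplicative, so $\rho_{\rm inc}(\Sigma)=\lim\Lambda_N^{1/N}$ exists.

**Theorem 4.** $\rho_{\rm EN}(\Sigma)\le\rho_{\rm inc}(\Sigma)$.

*Proof.* Let $T$ attain $\Lambda_N$, and choose
$$
\tau_l=\begin{cases}z,& l\le2N,\\ T,& l=(i+2)N+1,\ i=0,1,\dots,\\ 1,&\text{otherwise.}\end{cases} \tag{7}
$$
For $(i+2)N<l\le(i+3)N$ we have $\phi_l=z^{2N}T^{i+1}$. This is divisible by $z^{(i+3)N}$ and has degree at most $2(i+2)N$. So the choice is admissible.

The theorem of Crouzeix and Palencia [2] states that $\|T(C)\|\le(1+\sqrt2)\max_{W(C)}|T|$ for every matrix $C$. Also $\|C_j\|\le2\max_\Sigma|z|$. Hence (4) with $y=r_0$ gives
$$
\Phi_{(i+2)N}\le\big(2\max_\Sigma|z|\big)^{2N}\big((1+\sqrt2)\Lambda_N\big)^i .
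$$
Take roots, let $i\to\infty$, and then let $N\to\infty$. ∎

## 4. Convergence theory

Let $K$ be a compact convex set with more than one point. For $a\notin\partial K$, let $G(\cdot,a)$ be the Green's function of the component of $\hat{\mathbb C}\setminus\partial K$ that contains $a$, extended by zero. Let $\omega_a$ be harmonic measure at $a$. For $a\in\partial K$, put $G(\cdot,a)=0$ and let $\omega_a$ be the point mass at $a$. We use the standard formulas [13]
$$
\begin{aligned}
\int\log|z-t|\,d\omega_a(t)&=\log|z-a|+G(z,a)-G(a,\infty),\qquad a\in\mathbb C,\\
\int\log|z-t|\,d\omega_\infty(t)&=G(z,\infty)+\log\operatorname{cap}K .
\end{aligned} \tag{8}
$$
For $K=\Sigma$, the worst-case factor of GMRES is $\eta=e^{-G(1,\infty)}$; see [3]. We call $\log\rho_{\rm EN}/\log\eta$ the *speed-up*. Put
$$
h_K=G(\cdot,0)-2G(\cdot,\infty).
$$

**Theorem 5.** *Let $K\subset\Sigma$ be compact and convex, with more than one point.*

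(a) $\rho_{\rm EN}(\Sigma)\ge e^{h_K(1)}$.

(b) *If $\omega_0\le2\omega_\infty$ on $\partial K$ and $h_K\ge0$ on $\Sigma$, then $\rho_{\rm EN}(\Sigma)=\rho_{\rm inc}(\Sigma)=e^{h_K(1)}$. The second hypothesis holds automatically if $K=\Sigma$.*

*Proof.* (a) Let $X$ be multiplication by $t$ on $L^2(\omega_\infty)$, so that $W(X)\subset K$. For a polynomial $\pi$ of degree at most $2k$ and $z\notin K$, subharmonicity gives
$$
\log|\pi(z)|\le2kG(z,\infty)+\int\log|\pi|\,d\omega_z .
$$
By the inequalities of Jensen and Harnack,
$$
\|\pi\|_{L^2(\omega_\infty)}\ge c\,|\pi(z)|\,e^{-2kG(z,\infty)}, \tag{9}
$$
where $c>0$ is independent of $k$ and locally uniform in $z$. If $0\in K$, then $G(1,0)=0$. In that case (9) with $z=1$, $E=X$ and $r_0\equiv1$ proves (a).

Now let $0\notin K$. For $z\notin K\cup\{0\}$, apply Lemma 2 with $c_0\equiv1$, that is, with $r_0(t)=z^2/(t(z-t))$. Each $r_k$ is $r_0$ times a polynomial of degree at most $2k$ that equals $1$ at $t=z$. All compressions of $X$ are invertible, so the method does not terminate and all $\beta_j$ are positive.

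The function $\psi_k$ is analytic and has no zeros in $\mathbb C\setminus(K\cup\{0\})$. It has a pole of order $k$ at $0$ and a zero of order $2k$ at $\infty$. Therefore $\log|\psi_k|-kh_K$ is harmonic on $\hat{\mathbb C}\setminus K$.

Let $\Gamma=\{z:G(z,\infty)=\varepsilon\}$, with $\varepsilon$ so small that $0$ and $1$ lie outside $\Gamma$. For $z\in\Gamma$, (2) and (9) give
$$
|\psi_k(z)|=\alpha_k\ge\frac{\operatorname{dist}(z,K)\operatorname{dist}(0,K)}{|z|^2}\,\|r_k\|\ge c_\varepsilon e^{-2k\varepsilon}.
$$
The minimum principle outside $\Gamma$ yields
$$
\log|\psi_k(1)|\ge kh_K(1)-k\max_\Gamma G(\cdot,0)+\log c_\varepsilon .
$$
The left side is $\log\alpha_k$ for $E=X$. Divide by $k$, let $k\to\infty$, and then let $\varepsilon\to0$.

(b) The measure $\nu=2\omega_\infty-\omega_0$ is a probability measure. By (8), there is a constant $c_K$ with
$$
\log|z|+\int\log|z-t|\,d\nu(t)=c_K-h_K(z). \tag{10}
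$$
Choose points $t_{1,N},\dots,t_{N,N}\in K$ whose normalized counting measures converge weakly to $\nu$, and put
$$
T_N(z)=e^{-Nc_K}z^N\prod_{i=1}^N(z-t_{i,N}). \tag{11}
$$
Then $|T_N(1)|^{1/N}\to e^{-h_K(1)}$. If $z_N\to z$ in $\Sigma$, upper semicontinuity of the logarithmic kernel gives $\limsup N^{-1}\log|T_N(z_N)|\le-h_K(z)\le0$. Thus $\max_\Sigma|T_N|\le e^{o(N)}$, and $\rho_{\rm inc}\le e^{h_K(1)}$. Theorem 4 and part (a) complete the proof. ∎

Taking $K=\Sigma$, we see that the speed-up is strictly less than $2$ whenever $0\notin\Sigma$. It equals $2$ whenever $0$ is an interior point and $\omega_0\le2\omega_\infty$.

For a disk with center $z_c$ and radius $r$, the maximum of $d\omega_0/d\omega_\infty$ is $(r+|z_c|)/\big|r-|z_c|\big|$. The factor is therefore known exactly if $|z_c|\le r/3$ or $|z_c|\ge3r$. In the first case the speed-up is exactly $2$.

## 5. Hermitian problems

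### 5.1. Unbalanced scalings

A real interval $\Sigma$ corresponds to Hermitian matrices $E$. Here the right choice of $K$ is often a proper subinterval.

**Theorem 6.** *Let $\Sigma=\{\delta t:t_0\le t\le1\}\subset(-\infty,1)$, where $\delta\ne0$ and $-\frac18\le t_0<1$. Put*
$$
\theta=\sqrt{\max(t_0,\tfrac14)},\qquad w=\sqrt{\frac{1-\theta^2\delta}{1-\delta}} .
$$
*Then*
$$
\rho_{\rm EN}(\Sigma)=\rho_{\rm inc}(\Sigma)=\Big(\frac{w-1}{w+1}\Big)^2\frac{w+\theta}{w-\theta}.
$$
*For $t_0\le\frac14$, this equals $\mathcal R\big(1/(1-\delta)\big)$, with $\mathcal R$ as in (1).*

*Proof.* Let $K=\{\delta t:\theta^2\le t\le1\}$. The function $w(z)=\sqrt{(z-\theta^2\delta)/(z-\delta)}$ maps the complement of $K$ conformally onto the right half-plane, with $w(0)=\theta$ and $w(\infty)=1$. Hence
$$
e^{h_K(z)}=\Big|\frac{w(z)-1}{w(z)+1}\Big|^2\,\Big|\frac{w(z)+\theta}{w(z)-\theta}\Big| .
$$
On the line $w=iy$, the densities of $\omega_0$ and $\omega_\infty$ are $\theta/(\pi(\theta^2+y^2))$ and $1/(\pi(1+y^2))$. Since $\frac12\le\theta<1$, we have $\omega_0\le2\omega_\infty$.

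If $K\ne\Sigma$, then $\theta=\frac12$, and $0\le w(z)\le1/\sqrt3$ on $\Sigma\setminus K$. There
$$
e^{h_K}=\left|\frac{2w^3+(1-3w^2)}{2w^3-(1-3w^2)}\right|\ge1 .
$$
So Theorem 5(b) applies. Finally, $w(1)>\theta$, and for $\theta=\frac12$ we have $4w(1)^2=1+3/(1-\delta)$. ∎

### 5.2. The balanced scaling

For a symmetric interval, the extremal set has two components and Theorem 5(b) does not apply. We construct instead an orbit of period two.

**Theorem 7.** *For $0<\delta<1$, $\ \rho_{\rm EN}([-\delta,\delta])=\mathcal R\big(1/(1-\delta^2)\big)^{1/2}$.*

*Proof.* Substituting $z^2$ for $z$ shows that $\Lambda_{2N}([-\delta,\delta])\le\Lambda_N([0,\delta^2])$. The upper bound now follows from Theorems 4 and 6.

For the lower bound, let $S=[-1,-\frac12]\cup[\frac12,1]$ and
$$
U(z)=(z+\tfrac12)(z^2-\tfrac14),\qquad Y(z)=(z^2+\tfrac18)\sqrt{\frac{(z^2-1)(z+\frac12)}{z-\frac12}} .
$$
We take the branch of $Y$ that is analytic off $S$ and asymptotic to $z^3$. Direct calculation gives
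$$
U^2-Y^2=\frac{27}{64}\,z^2\,\frac{z+\frac12}{z-\frac12}.
$$
Multiplication by $(z-\frac12)/(z+\frac12)$ takes $U(z)$ to $-U(-z)$ and $Y(z)$ to $-Y(-z)$. So $m=\frac{128}{27}(U-Y)$ satisfies $m(z)\sim1/z$ at infinity, and
$$
\frac{z^2}{m(z)}=-\tfrac12(U+Y)(-z)=-U(-z)+\tfrac{27}{256}\,m(-z). \tag{12}
$$
Inside both intervals of $S$ we have $\operatorname{Im}Y(t+i0)>0$. The only unbounded singularity of $m$ is an inverse square root at $\frac12$. By Cauchy's formula, $m(z)=\int d\mu(t)/(z-t)$ for a probability measure $\mu$ on $S$. Let $X$ be multiplication by $t$ on $L^2(\mu)$ and let $c_0\equiv1$, so that $m_0=m$.

For Hermitian $X$, the Schur complement formula (coefficient stripping [15]) reads
$$
1/m_j(z)=z-c_j^HC_jc_j-d_j^H(z-C_{j+1})^{-1}d_j .
$$
Since $z^2(z-C)^{-1}=z+C+C(z-C)^{-1}C$, the part of $z^2/m_j(z)$ that vanishes at infinity is $-\beta_j^2m_{j+1}(z)$. Comparison with (12) shows inductively that $\beta_j^2=\frac{27}{256}$ and $m_{j+1}(z)=-m_j(-z)$.

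Apply Lemma 2 at $\zeta=1/\delta$. Using (12) and the fact that $Y/U$ is even, we get
$$
\frac{\alpha_{j+2}}{\alpha_j}=\frac{27}{256}\,\frac{|m(\zeta)m(-\zeta)|}{\zeta^2}=\left|\frac{1-(Y/U)(\zeta)}{1+(Y/U)(\zeta)}\right| .
$$
With $v^2=1+3/(1-\delta^2)$ we have $(Y/U)(\zeta)=(3v^2-4)/v^3$. The ratio is therefore
$$
\frac{v^3-3v^2+4}{v^3+3v^2-4}=\mathcal R\big(1/(1-\delta^2)\big). \qquad ∎
$$

### 5.3. Comparison of the scalings

Let $H_0=\gamma M$, where $AM$ is Hermitian with spectrum in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$, and let $\kappa=\lambda_{\max}/\lambda_{\min}>1$. Then $\Sigma=[1-\gamma\lambda_{\max},1-\gamma\lambda_{\min}]$, and
$$
\eta=e^{-g},\qquad g=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
$$
Table 1 follows from Theorems 6 and 7 and from $\log\mathcal R(q)\sim-2\sqrt{3/q}$ as $q\to\infty$.

Table 1. Worst-case factors of the EN method

| $\gamma$ | $\rho_{\rm EN}$ | Speed-up as $\kappa\to\infty$ |
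|---|---|---|
| $1/\lambda_{\max}$ | $\mathcal R(\kappa)$ | $\sqrt3$ |
| $9/(\lambda_{\min}+8\lambda_{\max})$ | $\mathcal R((1+8\kappa)/9)$ | $\sqrt{27/8}$ |
| $2/(\lambda_{\min}+\lambda_{\max})$ | $\mathcal R((\kappa+1)^2/(4\kappa))^{1/2}$ | $\sqrt3$ |
| $1/\lambda_{\min}$ | $\mathcal R(1/\kappa)$ | none |

For example, take $\kappa=16$ and $\gamma=1/\lambda_{\max}$. The factor is $100/243\approx0.41$. Two GMRES steps give $0.36$, and the bound of [11] is $0.88$. The scaling $2/(\lambda_{\min}+\lambda_{\max})$ minimizes $\|E\|$, but for large $\kappa$ it is inferior to the second row.

Since $\mathcal R(q)<1$ exactly when $q>\frac19$, the scaling $1/\lambda_{\min}$ gives $\Phi_k\to0$ if and only if $\kappa<9$. For $\kappa>9$, $\Phi_k$ grows exponentially, although each individual system is solved in finitely many steps.

## 6. Restarted versions

From now on $\gamma=1/\lambda_{\max}$, so that $\Sigma=[0,\delta]$ with $\delta=1-1/\kappa$. A short cycle never reaches the asymptotic regime, so we need a bound that is uniform in $\kappa$. Let $\sigma_k$ be the largest $\sigma\geq0$ such that
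$$
\Phi_k([0,\delta])\le\frac1{\cosh(\sigma kg)}\qquad\text{for all }\kappa>1 .
$$
For GMRES the corresponding number is $1$.

**Theorem 8.** *We have $\sigma_k^2\ge1+\sqrt{3/2}$ for every $k\ge1$, and $\sigma_k\to\sqrt3$ as $k\to\infty$.*

The proof takes two lemmas. On $(0,1)$, let
$$
d\varpi=\frac{dt}{2\pi\,t^{1/2}(1-t)^{3/2}},\qquad J(\phi)=\int_0^1\log|\phi|\,d\varpi .
$$
Put $\zeta=1/\delta=\cosh^2(g/2)$. The harmonic measure of $[0,1]$ at $\zeta$ is
$$
d\omega_\zeta=\frac{\sqrt{\zeta(\zeta-1)}}{\pi(\zeta-t)\sqrt{t(1-t)}}\,dt .
$$
Consequently,
$$
\frac{d\omega_\zeta}{g\,d\varpi}=\frac{\sinh g}{g}\,\frac{1-t}{\zeta-t}\le\frac{\tanh(g/2)}{g/2}\le1, \tag{13}
$$
and the left side tends to $1$ as $\kappa\to\infty$. By (8),
$$
\int\log|t-a|\,d\omega_\zeta(t)=\log|\zeta-a|-g\qquad(0\le a\le1). \tag{14}
$$

**Lemma 9.** *Let $\tau_1,\dots,\tau_k$ be admissible, with $|\tau_l|\le1$ on $[0,1]$ and $|\tau_l|\ge1$ on $[1,\infty)$. Then $\sigma_k\ge2+J(\phi_k)/k$.*

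*Proof.* We may assume that the right side is positive. Write $s=s_k$. Suppose that $\deg p\le k$, that $|p|\le|s|$ on $[0,1]$, and that $p(\zeta)\ne0$. Apply Theorem 3 to the polynomials $\tau_l(\zeta z)/\tau_l(\zeta)$ and the vector
$$
y=\frac{s(\zeta)}{p(\zeta)}\,(p/s)(\zeta E)\,r_0,
$$
where $p/s$ is taken to be $0$ at the zeros of $s$. All $\zeta C_j$ are Hermitian with spectrum in $[0,1]$. Hence
$$
\Phi_k\le\frac1{|\phi_k(\zeta)|}\left|\frac{s(\zeta)}{p(\zeta)}\right|=\frac{1}{|\zeta^kp(\zeta)|}. \tag{15}
$$
We obtain $p$ by Bernstein's construction [1]. Substitute $t=(2+u+u^{-1})/4$. By the Fejér–Riesz theorem, $s(t)\bar s(t)=f(u)f(1/u)$. Here $f$ is a real polynomial of degree at most $2k$, without zeros in $|u|<1$, and $f(0)>0$. Then
$$
p(t)=\tfrac12\big(u^{-k}f(u)+u^kf(1/u)\big)
$$
is a polynomial in $t$ of degree at most $k$, and $|p|\le|s|$ on $[0,1]$.

The point $t=\zeta$ corresponds to $u=e^{-g}$. With $Z=\zeta^ke^{kg}f(e^{-g})$, we get
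$$
\zeta^kp(\zeta)=\tfrac12\big(Z+|\phi_k(\zeta)|^2/Z\big)\ge\cosh(\log Z).
$$
Poisson's formula gives $\log f(e^{-g})=\int\log|s|\,d\omega_\zeta$. By (14) with $a=0$, and then by (13),
$$
\log Z=2kg+\int\log|\phi_k|\,d\omega_\zeta\ge\big(2k+J(\phi_k)\big)g .
$$
Insert this into (15). ∎

To make $J$ large, we need incomplete polynomials whose modulus does not oscillate near $t=1$.

**Lemma 10.** *For every $\varepsilon>0$ there are $N'$ and a polynomial $\tau$ of degree $2N'$, divisible by $z^{N'}$, such that $|\tau|\le1$ on $[0,1]$, $|\tau|\ge1$ on $[1,\infty)$, and $J(\tau)\ge-(2-\sqrt3+\varepsilon)N'$.*

*Proof.* Take $K=[\frac14,1]$ and $h=h_K$. By the proof of Theorem 6, the measure $\nu$ in (10) is positive, $h\ge0$ on $[0,1]$, and $h(\zeta)=\log\mathcal R(\kappa)$. Also $h=0$ on $K$. Equations (10) and (14) give $\int h\,d\omega_\zeta=h(\zeta)+2g$. Divide by $g$ and let $\kappa\to\infty$. By (13) and dominated convergence,
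$$
\int h\,d\varpi=2-\sqrt3. \tag{16}
$$
In (11), choose $t_{i,N}$ so that $\nu([\frac14,t_{i,N}])=i/N$. Since $\log|t-a|$ increases with $a\in K$ for $t\le\frac14$, we have $|T_N|\ge e^{-Nh}$ on $(0,\frac14]$. As in the proof of Theorem 5(b), $D:=\max_{[0,1]}T_N^2=e^{o(N)}$.

Let $L$ be the least positive integer with $(2/3)^{2L}(2N+2L)D\le1$. Then $L=o(N)$. Put $N'=N+L$ and
$$
Q(t)=\int_0^ty^{2L-1}(1-y)^{2L}T_N(y)^2\,dy,\qquad F=Q/Q(1).
$$
The polynomial $F$ has degree $4N'$ and is divisible by $t^{2N'}$. It is nonnegative on $\mathbb R$ and increasing on $[0,\infty)$, and $F(1)=1$. So $F=|\tau|^2$ on $\mathbb R$ for a polynomial $\tau$ with all the stated properties, except possibly the last.

The function $|T_N(y)|/y^N$ decreases on $(0,\frac14]$. Therefore
$$
Q(t)\ge\frac{(t(1-t))^{2L}\,e^{-2Nh(t)}}{2N'}\qquad(0<t\le\tfrac14).
$$
In particular, $(3/16)^{2L}/(2N')\le Q(1)\le D$. We now estimate $F$ on three intervals.

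- On $(0,\frac14]$, we have $\log F(t)\ge-2Nh(t)-o(N)(1+|\log t|)$.
- On $[\frac14,\frac78]$, we have $F(t)\ge F(\frac14)\geq e^{-o(N)}$.
- On $[\frac78,1]$, the choice of $L$ gives $1-F(t)\le(1-t)8^{-2L}D/Q(1)\le1-t$, so $F(t)\ge t$.

The function $\log t$ is $\varpi$-integrable, and $\varpi((0,\frac78])$ is finite. With (16), this gives $J(\tau)\ge-(2-\sqrt3)N-o(N)$. ∎

*Proof of Theorem 8.* The substitution $y=\sqrt{t/(1-t)}$ turns $d\varpi$ into $dy/\pi$. For $a\neq1$ it gives
$$
J\Big(\frac{z-a}{1-a}\Big)=\frac1\pi\int_0^\infty\log\left|\frac{y^2+a/(a-1)}{y^2+1}\right|dy=\operatorname{Re}\sqrt{\frac a{a-1}}-1 .
$$
In particular, $J(z)=-1$.

First take every $\tau_l$ equal to $z(z-a)/(1-a)$, with $a=(4+i\sqrt2)/3$. On the real line, $|\tau_l(t)|^2=3t^4-8t^3+6t^2$, whose derivative is $12t(1-t)^2$. Lemma 9 applies and gives
$$
\sigma_k\ge\operatorname{Re}\sqrt{2-i\sqrt2}=\big(1+\sqrt{3/2}\big)^{1/2}.
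$$
Next use the pattern (7), with $N'$ and $\tau$ from Lemma 10 in place of $N$ and $T$. For $k\ge2N'$ we have $\phi_k=z^{2N'}\tau^i$ with $i\le k/N'$. Lemma 9 gives $\sigma_k\ge\sqrt3-\varepsilon-2N'/k$. Hence $\liminf\sigma_k\ge\sqrt3$.

Conversely, $\Phi_k\ge\rho_{\rm EN}^k=\mathcal R(\kappa)^k$. So $\limsup\sigma_k\le-g^{-1}\log\mathcal R(\kappa)$ for every $\kappa$, and the right side tends to $\sqrt3$ as $\kappa\to\infty$. ∎

Now restart both methods after every $k$ steps, resetting $H$ to $H_0$. In the notation of [11], these are EN$(k-1)$ and GMRES$(k)$. Let $\varrho_{\rm EN}$ and $\varrho_{\rm G}$ be their worst-case asymptotic factors per cycle, defined as in Section 2.2.

**Corollary 11.** *For Hermitian positive definite $AM$ and $\gamma=1/\lambda_{\max}$,*
$$
\frac{\log\varrho_{\rm EN}}{\log\varrho_{\rm G}}\ge\frac{\log\cosh(\sigma_kkg)}{\log\cosh(kg)}.
$$
*As $\kappa\to\infty$, the right side tends to $\sigma_k^2$. This limit exceeds $2.22$ for every $k$ and tends to $3$ as $k\to\infty$.*

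*Proof.* By definition, $\varrho_{\rm EN}\le1/\cosh(\sigma_kkg)$. The Chebyshev bound gives $\varrho_{\rm G}\le1/\cosh(kg)$, and Greenbaum's example [7] shows that equality holds, as we now check.

Let $AM=\operatorname{diag}(\lambda_0,\dots,\lambda_k)$, where $\lambda_0<\dots<\lambda_k$ are the extreme points of the Chebyshev polynomial of degree $k$ on $[\lambda_{\min},\lambda_{\max}]$. Let
$$
|r_{0,i}|^{-2}=\lambda_i\prod_{j\ne i}|\lambda_i-\lambda_j| .
$$
The Chebyshev residual has entries $(-1)^ir_{0,i}/\cosh(kg)$. It is orthogonal to $(AM)^jr_0$ for $1\le j\le k$, because a divided difference of order $k$ annihilates $\lambda^{j-1}$. It is therefore the GMRES residual. Its entries have the same relative moduli as those of $r_0$, so every cycle repeats the reduction.

The remaining statements follow from $\log\cosh x\sim x^2/2$ as $x\to0$ and from Theorem 8. ∎

## 7. Conclusions and future work

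For ill-conditioned Hermitian positive definite problems scaled by $1/\lambda_{\max}$, the full EN method falls short of the break-even ratio of [11]: its worst-case speed-up tends to $\sqrt3$. The gain of a short cycle is quadratic in its effective length, so restarting squares the speed-up and brings it above $2$. This agrees with the contrast between full and restarted methods reported in [11].

Several questions remain. Corollary 11 is a lower bound on the speed-up, and it compares equal cycle lengths. It does not explain the advantage at equal memory that is also reported in [11].

We do not know whether $\rho_{\rm EN}=\rho_{\rm inc}$ for every convex set. For Hermitian positive definite problems, the open scalings are
$$
\frac9{\lambda_{\min}+8\lambda_{\max}}<\gamma<\frac9{8\lambda_{\min}+\lambda_{\max}},\qquad \gamma\ne\frac2{\lambda_{\min}+\lambda_{\max}} .
$$
Finally, the proofs rely on the fact that an EN update is an orthogonal compression. They do not cover the methods BEN and GEN of [11], or the truncated versions.
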